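\documentclass[12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\real{\mathbb R}
\def\trans{^{\mathsf T}}
\def\tr{\operatorname{tr}}
\def\dv{\operatorname{div}}
\def\pen{\operatorname{pen}}
\def\orc{\hat\beta^{\mathrm{or}}}
\def\near{\mathrm{near}}
\def\far{\mathrm{far}}

\title{\Large The Price of Collapsing Categories in Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collapsing the categories of a predictor is meant to improve accuracy, but it can backfire when the categories only resemble one another. We ask whether the pairwise vector fused LASSO can recover the true groups and still have smaller risk, at every parameter value, than a separate regression in each category. We answer this for Gaussian linear models with $m$ categories and $p$ continuous predictors. With inverse-distance weights and a small penalty, the estimator dominates the separate regressions for every design of effective dimension at least four. Tuning the adaptive estimator for exact recovery has a price. For balanced orthogonal designs and $p\gtrsim\log^3m$, the smallest possible worst-case risk ratio is of order $\max\{1,(m^2\log m/p)^{1/3}\}$, and recovery becomes compatible with dominance at $p\asymp m^2\log m$. No weight that is a decreasing function of the observed distance does better. However, normalizing the weights by the degrees of a graph removes the price as soon as $p\gtrsim\log m$. The resulting convex procedure dominates the separate regressions in finite samples and recovers the groups. At its error probability, no estimator does so with a dimension or a separation of smaller order.
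\end{abstract}

\section{Introduction}\label{sec:intro}

When a regression has both continuous and categorical predictors, the cautious analysis fits a separate model in each category. In a study run at many hospitals, for example, each hospital receives its own coefficient vector. This wastes information if some hospitals share the same regression relation. \citet{song} proposed the pairwise vector fused LASSO (PVF-LASSO), which collapses such categories by penalizing the distances between their coefficient vectors, and studied its category collapsing consistency. They also proposed, without theory, a version with the adaptive weights of \citet{zou}. In their linear simulation, where the categories fall into well separated groups, this version beats the separate regressions and even the oracle that knows the groups. An analyst, however, does not know whether there are any groups to be found. This raises a basic question: can the PVF-LASSO recover the groups when they exist, and be more accurate than the separate regressions whether they exist or not?

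Earlier work on this kind of question goes in two directions. The first constructs estimators that dominate least squares, beginning with \citet{james}. \citet{george} shrinks toward several subspaces at once, but averages over them instead of selecting one. \citet{zhou} and \citet{maruyama} combine dominance with exact zeros, using explicit coordinatewise rules. The second direction shows that selection and accuracy conflict. \citet{yang} and \citet{leeb} proved that, in a model of fixed dimension, consistent selection makes the worst-case risk unbounded relative to that of least squares.

More recent work concerns several related tasks. Data-driven averaging of separate estimates is studied by \citet{feldman}, \citet{blanchard} and \citet{davis}, and the preprint \citet{grouped} protects a grouped estimator by recombining it with the separate ones. These averaging methods aim at risk rather than at the exact partition. For penalized estimators, \citet{duan} and \citet{lili} obtain optimal rates and exact pooling of a large set of similar tasks. Under a balanced orthogonal design the PVF-LASSO is convex clustering \citep{hocking}, for which there are error bounds \citep{tan} and recovery theorems \citep{sun,dunlap}. Rates and recovery theorems do not decide whether the penalty can do harm. To our knowledge, neither finite-sample dominance nor the worst-case cost of exact recovery has been established for a pairwise fusion penalty with more than two categories.

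We obtain three results. First, the adaptive PVF-LASSO has a Stein effect: with exponent one and an explicit range of penalties, it dominates the separate regressions for any number of categories and for unbalanced designs. With an exponent below one it never does. Second, we find the price of tuning it for exact recovery. With $m$ categories and $p$ continuous predictors, the worst-case risk is inflated by a factor of order $(m^2\log m/p)^{1/3}$ until $p$ reaches the order $m^2\log m$, after which there is no inflation at all. The lower bound holds for all weights that decrease with the observed distance, including the Gaussian weights of convex clustering. Third, we show that a degree normalization of the weights gives both dominance and exact recovery when $p$ is only of order $\log m$, and we prove matching lower bounds for all estimators.

The upper bounds rest on a primal--dual inequality for the loss. It lets us apply Stein's identity to one pair of categories at a time, without differentiating the estimator. The lower bound on the price comes from chains of similar categories, and a partition lemma shows that no configuration is worse than a chain by more than a constant factor. We treat Gaussian linear models with full-rank designs and prescribed tuning, so cross-validation is not covered. We have not optimized the constants.

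Section \ref{sec:risk} gives the loss inequality and the Stein effect. Section \ref{sec:price} determines the price of category collapsing. Section \ref{sec:norm} introduces the normalized weights and shows their optimality. All proofs are in the supplementary material that follows the main text.

\section{Risk of the adaptive pairwise vector fused LASSO}\label{sec:risk}

\subsection{The procedure}

For categories $u=1,\ldots,m$, with $m\ge2$, let
\[
Y_u=X_u\beta_u+\epsilon_u,\qquad \beta_u\in\real^p,\qquad \epsilon_u\sim N(0,\sigma^2I_{n_u}).
\]
The errors are independent, the designs are fixed, and each $H_u=X_u\trans X_u$ is nonsingular. We take $\sigma$ to be known. Write $\beta=(\beta_1\trans,\ldots,\beta_m\trans)\trans$, $H=\operatorname{diag}(H_1,\ldots,H_m)$ and $\langle a,b\rangle_H=a\trans Hb$, with norm $\|\cdot\|_H$. Unmarked norms are Euclidean norms or operator norms.

Let $\tilde\beta_u=H_u^{-1}X_u\trans Y_u$. Following \citet{song}, we call $\tilde\beta$ the \emph{Separate} estimator. The \emph{Oracle} $\orc$ is least squares after pooling the categories with equal $\beta_u$. For a pair $e=(u,v)$ with $u<v$, and for $b\in\real^{mp}$, write $b_e=b_u-b_v$. Let
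\[
r_e=\|\tilde\beta_e\|,\qquad \rho_e=\|\beta_e\|,\qquad
\Sigma_e=\operatorname{var}(\tilde\beta_e)=\sigma^2(H_u^{-1}+H_v^{-1}).
\]
Given weights $\lambda_e\ge0$, which may depend on $\tilde\beta$, let $\hat\beta$ be the unique minimizer of
\begin{equation}\label{eq:obj}
\sum_{u=1}^m\|Y_u-X_ub_u\|^2+2\pen(b),\qquad \pen(b)=\sum_e\lambda_e\|b_e\|.
\end{equation}
The choice $\lambda_e=\lambda r_e^{-\gamma}$ is the PVF-LASSO if $\gamma=0$ and the adaptive PVF-LASSO if $\gamma>0$.

\subsection{Definitions of dominance and category collapsing}

We measure accuracy by the relative prediction risk
\[
R(\beta)=\frac{E\|\hat\beta-\beta\|_H^2}{mp\sigma^2}
=\frac{1}{mp\sigma^2}\sum_{u=1}^mE\|X_u(\hat\beta_u-\beta_u)\|^2 .
\]
The Separate has $R\equiv1$ and is minimax, so every estimator has $\sup_\beta R(\beta)\ge1$. We say that $\hat\beta$ \emph{dominates} the Separate if $R(\beta)<1$ for every $\beta\in\real^{mp}$.

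Call $\beta$ \emph{$\Delta$-separated} if each $\rho_e$ is either $0$ or at least $\Delta$. An estimator is \emph{$(\Delta,\alpha)$-collapsing} if, for every $\Delta$-separated $\beta$, the event
\begin{equation}\label{eq:recover}
\hat\beta_u=\hat\beta_v\iff\beta_u=\beta_v\qquad\text{for all }u,v
\end{equation}
has probability at least $1-\alpha$. This is a finite-sample form of category collapsing consistency. Recovery is required only at separated parameters, whereas dominance is required at all of them.

\subsection{Two inequalities}

For a family of vectors $q=(q_e)$ in $\real^p$, set $q_{vu}=-q_{uv}$ and $(\dv q)_u=\sum_{v\ne u}q_{uv}$. Then
\begin{equation}\label{eq:div}
\langle\dv q,b\rangle=\sum_e\langle q_e,b_e\rangle,\qquad \|\dv q\|^2\le m\sum_e\|q_e\|^2,
\end{equation}
where the inequality is dual to $\sum_e\|b_e\|^2\le m\|b\|^2$.

\begin{lemma}\label{lem:loss}
For every $\beta'\in\real^{mp}$ and every $q$ with $\|q_e\|\le\lambda_e$ for all $e$,
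\[
\|\hat\beta-\beta\|_H^2-\|\tilde\beta-\beta\|_H^2
\le2\sum_e\big(\lambda_e\|\beta'_e\|-\langle q_e,\tilde\beta_e\rangle\big)
+\|\beta-\beta'+H^{-1}\dv q\|_H^2 .
\]
\end{lemma}

Lemma \ref{lem:loss} combines the usual basic inequality for penalized least squares with a feasible dual point. It holds for each outcome, and its right side does not involve $\hat\beta$. With $\beta'=\beta$ and $q_e=\lambda_e\tilde\beta_e/r_e$, the sum becomes $2\sum_e\lambda_e(\rho_e-r_e)$. The next lemma bounds the means of these terms. Let $c_*=1+2\sqrt2$, and note that $c_*<4$.

\begin{lemma}\label{lem:stein}
If $\gamma\ge1$ and $p>\gamma+1$, then
\[
2E\{r_e^{-\gamma}(r_e-\rho_e)\}\ge(\tr\Sigma_e-c_*\gamma\|\Sigma_e\|)\,Er_e^{-\gamma-1}.
\]
\end{lemma}

In words, noise inflates the distance between two categories, and the inflation survives the adaptive weighting when the dimension is large compared with $\gamma$.

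\subsection{Establishing dominance}

Let $p_*=\min_e\tr\Sigma_e/\|\Sigma_e\|$. This is the effective dimension of \citet{bock}, minimized over pairs. It equals $p$ if each $H_u$ is a multiple of the identity, however unequal the sample sizes are.

\begin{theorem}\label{thm:stein}
\begin{enumerate}
\item If $\lambda_e=\lambda\sigma^2/r_e$ and $0<\lambda<(p_*-c_*)/(m-1)$, then $\hat\beta$ dominates the Separate.
\item If $\lambda_e=\lambda r_e^{-\gamma}$ with $\lambda>0$ and $0\le\gamma<1$, then $\sup_\beta R(\beta)>1$ for every design.
\end{enumerate}
\end{theorem}

For two categories with orthogonal designs, the estimator in part 1 is the positive-part James--Stein rule applied to $\tilde\beta_1-\tilde\beta_2$. Theorem \ref{thm:stein} shows that the Stein effect persists when all pairs are penalized together. Part 1 remains true if $\sigma^2$ is replaced by $\mathrm{RSS}/(k+2)$, where $\mathrm{RSS}$ is the residual sum of squares of the Separate and $k=\sum_un_u-mp\ge1$. Part 2 covers the nonadaptive PVF-LASSO and the exponent $\gamma=1/2$.

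The penalty allowed in part 1 decreases like $1/m$, and the theorem makes no claim of recovery. We now ask what happens when the penalty is strong enough to recover every grouping.

\section{The price of category collapsing}\label{sec:price}

\subsection{Design condition}

From here on we impose the following condition.

\begin{assumption}\label{as:design}
For some $\nu>0$ and $\kappa\ge1$, we have $\nu I_p\preceq H_u\preceq\kappa\nu I_p$ for all $u$.
\end{assumption}

The Gram matrices may differ and need not commute, and no irrepresentable condition is imposed. The case $\kappa=1$ is the balanced orthogonal design. Dividing $Y_u$ by $\sigma$ and $X_u$ by $\sqrt\nu$, we take $\sigma=\nu=1$. A separation $\Delta$ then corresponds to $\Delta\sigma/\sqrt\nu$ in the original units. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line. A constant $C$ in a hypothesis is taken sufficiently large. Put
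\[
t=\log(mp),\quad \zeta=9\kappa\sqrt{t/p},\quad \tau_e^2=\tr\Sigma_e,\quad
\bar r_e^2=Er_e^2=\tau_e^2+\rho_e^2,\quad \Psi=\Big(\frac{m^2\log m}{p}\Big)^{1/3}.
\]
Note that $\|\Sigma_e\|\le2$ and $2p/\kappa\le\tau_e^2\le2p$.

\subsection{A lower bound for distance-based weights}

\begin{theorem}\label{thm:lower}
Let $\kappa=1$, $m\ge2$ and $p\ge1$. Let $\lambda_e=\varphi(r_e)$, where $\varphi:(0,\infty)\to[0,\infty)$ is any nonrandom, nonincreasing function. If $\hat\beta$ is $(\Delta,1/2)$-collapsing for some finite $\Delta$, then
\[
\sup_\beta R(\beta)\ge c\,\Psi .
\]
\end{theorem}

The hypothesis is weak, since $\Delta$ may be arbitrarily large and $\varphi$ may depend on $m$ and $p$. The mechanism is as follows. To collapse $m/2$ identical pairs, a single weight must be strong enough to hold two categories together. Such a weight cannot distinguish identical categories from categories at a distance of order $(p\log m)^{1/4}$. Between two groups of size $k$ at that distance there are then about $k^2$ strong weights, which is enough to pull a long chain of groups together. \citet{dunlap} use this chaining behavior of local weights to find nonconvex clusters. Here it is a source of bias.

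\subsection{Establishing the matching upper bound}

We need four lemmas. The first two control the observed distances. Let $z=\tilde\beta-\beta$.

\begin{lemma}\label{lem:event}
Let $p\ge C\log m$. For each $\beta$ there is an event $\mathcal E$ of probability at least $1-1/(mp)$ on which, for all $e$ and all $u\ne v$,
\[
\Big|\frac{r_e^2}{\bar r_e^2}-1\Big|\le\zeta\le\frac12,\qquad \|z_u\|^2\le2p,\qquad
\langle z_u,z_u-z_v\rangle\ge\frac p{2\kappa},\qquad \|\orc_e\|\ge\rho_e-4\sqrt t .
\]
\end{lemma}

\begin{lemma}\label{lem:gamma}
Let $p\ge C$. Then $E(\bar r_e/r_e)^k\le C$ for $0\le k\le2\sqrt p$, and
\[
P(r_e^2\le x\bar r_e^2)\le\{x\exp(1-x)\}^{\tau_e^2/4},\qquad 0<x\le1 .
\]
\end{lemma}

The third lemma is a recovery condition. It adapts the dual certificate used for convex clustering, as in \citet{sun}, to unequal Gram matrices.

\begin{lemma}\label{lem:recover}
Let $p\ge C\log m$, and let $\beta$ be $6\sqrt t$-separated. Consider an outcome in $\mathcal E$ at which
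\begin{enumerate}
\item $\lambda_e\ge8\kappa^2\sqrt p/|V|$ for every true group $V$ and every pair $e$ within $V$;
\item $\lambda_e\le1/(\kappa m^2)$ for every pair $e$ that joins two true groups.
\end{enumerate}
At this outcome, \eqref{eq:recover} holds and $\|\hat\beta-\orc\|_H\le1$.
\end{lemma}

The last lemma is geometric. Its proof uses the region-growing idea of \citet{leighton}, with the weight of each cut charged to the number of points removed.

\begin{lemma}\label{lem:partition}
Let $W\subseteq\{1,\ldots,m\}$ and $h,\ell>0$. There is a partition of $W$ into cells such that the vectors $\beta_u$ in each cell lie within distance $\ell$ of a common center, and
\[
\sum_{e\text{ joining two cells}}2^{-\rho_e/h}\le\frac{72\,mh^2}{\ell^2}\,|W| .
\]
\end{lemma}

The quadratic dependence on $h/\ell$ produces the exponent $1/3$ in $\Psi$. We use the centers of the cells as the comparison point $\beta'$ in Lemma \ref{lem:loss}.

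\begin{theorem}\label{thm:upper}
Let $p\ge C\log^3m$, and take
\[
\lambda_e=A\sqrt p\,(\tau_e/r_e)^\gamma,\qquad \gamma=\sqrt{p/t},\qquad A=8\kappa^2\exp(5\kappa).
\]
\begin{enumerate}
\item The estimator is $(\Delta,1/(mp))$-collapsing with $\Delta^2=Cp^{1/2}t^{3/2}$.
\item We have $\sup_\beta R(\beta)\le C\max(1,\Psi)$.
\item If $p\ge Cm^2\log m$, then $\hat\beta$ dominates the Separate.
\end{enumerate}
\end{theorem}

The factor $\tau_e$ standardizes each distance. When $\kappa=1$ it is constant, and the estimator is exactly the adaptive PVF-LASSO. Theorems \ref{thm:lower} and \ref{thm:upper} therefore answer our question for that method.

\begin{corollary}\label{cor:price}
Let $\kappa=1$, and consider all $(\lambda,\gamma)$ for which the adaptive PVF-LASSO is $(\Delta,1/2)$-collapsing for some finite $\Delta$. One of these choices dominates the Separate if $p\ge Cm^2\log m$, and none does if $p\le cm^2\log m$. For $p\ge C\log^3m$,
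\[
\inf_{\lambda,\gamma}\ \sup_\beta R(\beta)\asymp\max\Big\{1,\Big(\frac{m^2\log m}{p}\Big)^{1/3}\Big\}.
\]
\end{corollary}

The condition $p\gtrsim m^2\log m$ is severe. When several categorical predictors are combined through their Cartesian product, as in \citet{song}, $m$ is the product of their numbers of levels. We next show that a different choice of weights avoids this condition.

\section{Degree-normalized pairwise vector fused LASSO}\label{sec:norm}

\subsection{The procedure}

By Lemma \ref{lem:recover}, a group of size $k$ needs weights of order only $\sqrt p/k$. A weight that depends on $r_e$ alone cannot take $k$ into account. We therefore form the graph
\[
\mathcal G=\{e:\ r_e^2\le(1+\zeta)\tau_e^2\}
\]
of pairs whose equality is not rejected. Let $w_{uv}=1/\max\{\deg(u),\deg(v)\}$ if $(u,v)\in\mathcal G$, with degrees taken in $\mathcal G$, and let $w_{uv}=0$ otherwise. The \emph{degree-normalized PVF-LASSO} minimizes \eqref{eq:obj} with
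\begin{equation}\label{eq:norm}
\lambda_e=8\kappa^2\sqrt p\;w_e+\frac1{m^2r_e}.
\end{equation}
Finding neighbors by tests is also the first step of \citet{blanchard}, and the $w_{uv}$ are the local-degree weights of \citet{xiao}. Their useful property is that $\sum_vw_{uv}\le1$ for every $u$. The first term in \eqref{eq:norm} does the collapsing. The second supplies a small Stein gain, which pays for the rare errors in $\mathcal G$. No sample splitting is needed, and the algorithm of \citet{song} applies without change, since it allows arbitrary positive weights.

\subsection{Establishing dominance and category collapsing}

\begin{theorem}\label{thm:norm}
Let $p\ge C\log m$, and use the weights \eqref{eq:norm}.
\begin{enumerate}
\item The estimator dominates the Separate.
\item If $\beta$ is $\Delta$-separated with $\Delta^2=73\kappa\sqrt{p\log(mp)}$, then, with probability at least $1-1/(mp)$, \eqref{eq:recover} holds and $\|\hat\beta-\orc\|_H\le1$.
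\end{enumerate}
\end{theorem}

With $s$ true groups, $E\|\orc-\beta\|_H^2=sp$, so the distance to the Oracle in part 2 is small compared with the Oracle's own error. As $p\to\infty$, a single convex program thus has category collapsing consistency, tracks the Oracle, and is exactly minimax at every sample size. The number of categories may be exponential in $p$.

\subsection{Optimality}

\begin{theorem}\label{thm:necessary}
Let $\kappa=1$ and $0<\alpha<1/4$. Every $(\Delta,\alpha)$-collapsing estimator with $0<\Delta<\infty$, whether or not it has the form \eqref{eq:obj}, satisfies
\[
\Delta^4\ge8p\log\frac1{4\alpha},\qquad
\sup_\beta R(\beta)\ge1-\frac1m+\frac1{2mp}\log\frac1{4\alpha}.
\]
\end{theorem}

Take $\alpha=1/(mp)$. The first bound shows that the separation in Theorem \ref{thm:norm} has the best possible order. The second shows that dominance requires $p\ge\frac12\log(mp/4)$, so the condition $p\ge C\log m$ also has the best possible order at this error probability. For fixed $m$ and $p$ and $\alpha\to0$, the second bound gives the unbounded risk found by \citet{yang} and \citet{leeb}. Theorem \ref{thm:norm} avoids that conclusion because $p$ grows.

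\appendix
\setcounter{section}{18}
\section{Supplementary material: proofs}

We use two standard results. The first is the identity of \citet{stein}. If $d\sim N(\delta,\Sigma)$ and $\psi:\real^p\to\real^p$ is weakly differentiable, with Jacobian $\dot\psi$ satisfying $E\|\dot\psi(d)\|<\infty$, then $E\langle d-\delta,\psi(d)\rangle=E\tr\{\Sigma\dot\psi(d)\}$. The second is Lemma 1 of \citet{laurent}. If $d\sim N(0,\Sigma)$ and $x>0$, then
\begin{equation}\label{eq:LM}
P\Big(\big|\|d\|^2-\tr\Sigma\big|>2\sqrt{x\tr(\Sigma^2)}+2\|\Sigma\|x\Big)\le2\exp(-x).
\end{equation}
Up to a constant, \eqref{eq:obj} equals $\|\tilde\beta-b\|_H^2+2\pen(b)$. Hence $\hat\beta$ is characterized by
\begin{equation}\label{eq:kkt}
H(\tilde\beta-\hat\beta)=\dv\hat q,\qquad \|\hat q_e\|\le\lambda_e,\qquad
\hat q_e=\lambda_e\hat\beta_e/\|\hat\beta_e\|\ \text{ if }\hat\beta_e\ne0,
\end{equation}
for some $\hat q$. Comparison with $b=0$ gives
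\begin{equation}\label{eq:zero}
\|\tilde\beta-\hat\beta\|_H^2+2\pen(\hat\beta)\le\|\tilde\beta\|_H^2 .
\end{equation}
Throughout, $z=\tilde\beta-\beta$ and $g=\tilde\beta-\hat\beta$.

\subsection{Proofs for Section \ref{sec:risk}}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
By \eqref{eq:kkt}, $\langle g,\hat\beta\rangle_H=\pen(\hat\beta)$ and $\langle g,\beta'\rangle_H\le\pen(\beta')$. Also $\pen(\hat\beta)\ge\langle\dv q,\tilde\beta-g\rangle$. The difference of the losses equals $-\|g\|_H^2-2\langle g,\hat\beta-\beta\rangle_H$, and is therefore at most
\[
2\pen(\beta')-2\langle\dv q,\tilde\beta\rangle+2\langle g,\beta-\beta'+H^{-1}\dv q\rangle_H-\|g\|_H^2 .
\]
Now use $2\langle g,a\rangle_H-\|g\|_H^2\le\|a\|_H^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
Write $d=\tilde\beta_e$, $r=r_e$, $\rho=\rho_e$, $\Sigma=\Sigma_e$ and $s=d/r$. Choose a unit vector $\omega$ with $\beta_e=\rho\omega$, and let $Q=I-\omega\omega\trans$. Since $Q\beta_e=0$,
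\[
\langle z_e,Qd\rangle=\|Qd\|^2=r^2-\langle\omega,d\rangle^2\le2r(r-\langle\omega,d\rangle).
\]
Also $r-\rho=r-\langle\omega,d\rangle+\langle\omega,z_e\rangle$. Consequently
\[
2r^{-\gamma}(r-\rho)\ge\langle z_e,\psi(d)\rangle,\qquad \psi(d)=r^{-\gamma-1}Qd+2r^{-\gamma}\omega .
\]
The Jacobian of $\psi$ is $r^{-\gamma-1}(Q-as\trans)$, where $a=(\gamma+1)Qs+2\gamma\omega$. Because $p>\gamma+1$, it is integrable and is the weak derivative of $\psi$. Stein's identity gives
\[
E\langle z_e,\psi(d)\rangle=E\big[r^{-\gamma-1}\{\tr(\Sigma Q)-s\trans\Sigma a\}\big].
\]
Finally, $\tr(\Sigma Q)\ge\tr\Sigma-\gamma\|\Sigma\|$ and $\|a\|^2\le(\gamma+1)^2+4\gamma^2\le8\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stein}]
\emph{Part 1.} The hypothesis forces $p\ge4$. Take $\beta'=\beta$ and $q_e=\lambda_e\tilde\beta_e/r_e$. By the Cauchy--Schwarz inequality in each block,
\[
\|H^{-1}\dv q\|_H^2\le(m-1)\sum_{u<v}q_{uv}\trans(H_u^{-1}+H_v^{-1})q_{uv}
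\le(m-1)\lambda^2\sigma^2\sum_e\|\Sigma_e\|r_e^{-2}.
\]
Lemmas \ref{lem:loss} and \ref{lem:stein} now give, for every $\lambda>0$,
\[
mp\{R(\beta)-1\}\le-\{(p_*-c_*)\lambda-(m-1)\lambda^2\}\sum_e\|\Sigma_e\|\,Er_e^{-2},
\]
which is negative in the stated range. For the version with estimated variance, condition on $\mathrm{RSS}$, which is independent of $\tilde\beta$. This replaces $\lambda$ by $\lambda'=\lambda\,\mathrm{RSS}/\{(k+2)\sigma^2\}$. Since $E(\lambda')^2=\lambda E\lambda'$, the mean of the bound is again negative.

\emph{Part 2.} Fix $\beta^*$ with distinct blocks, put $\beta=k\beta^*$, and let $k\to\infty$. In this paragraph constants may depend on everything except $k$ and $z$. Define $g^*$ by $Hg^*=\dv q^*$, where $q_e^*=\lambda\|\beta_e^*\|^{-\gamma-1}\beta_e^*$. Then $g^*\ne0$, because $\langle g^*,\beta^*\rangle_H=\lambda\sum_e\|\beta^*_e\|^{1-\gamma}>0$.

On the event $\|z\|\le ck$, with $c$ small, all $r_e$ are of order $k$, so $g=O(k^{-\gamma})$ by \eqref{eq:kkt}. Thus $\hat\beta=k\beta^*+z-g$ has distinct blocks for large $k$, and \eqref{eq:kkt} gives
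\[
g=k^{-\gamma}g^*+O\{k^{-\gamma-1}(1+\|z\|)\}.
\]
The complement of this event has probability $O\{\exp(-c'k^2)\}$ for some $c'>0$, and $\|g\|_H\le\|\tilde\beta\|_H$ by \eqref{eq:zero}. Hence $E\|g-k^{-\gamma}g^*\|^2=O(k^{-2\gamma-2})$. Since $Ez=0$,
\[
mp\sigma^2\{R(\beta)-1\}=E\big(\|g\|_H^2-2\langle g,z\rangle_H\big)=k^{-2\gamma}\|g^*\|_H^2+O(k^{-\gamma-1}).
\]
This is positive for large $k$ because $\gamma<1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We start with a moment bound of the kind used in signal detection \citep{baraud}. Let $\xi,\xi_1,\xi_2,\ldots$ be independent and uniform on the sphere of radius $\delta$ in $\real^p$. Let $\Lambda$ be the likelihood ratio of the mixture of $N(\xi,2I)$ over $\xi$ with respect to $N(0,2I)$, and let $E_0$ be expectation under the latter. For an integer $k\ge2$ and $j=k(k-1)/2$,
\begin{equation}\label{eq:LR}
E_0\Lambda^k=E\exp\Big(\frac12\sum_{i<i'\le k}\langle\xi_i,\xi_{i'}\rangle\Big)
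\le E\exp\Big(\frac j2\langle\xi_1,\xi_2\rangle\Big)\le\exp\Big(\frac{j^2\delta^4}{8p}\Big).
\end{equation}
The first inequality follows from convexity of the exponential. The second holds because a coordinate of a uniform unit vector is symmetric, with even moments no larger than those of $N(0,1/p)$.

Since $\sup R\ge1$, we may assume that $\Psi$ exceeds a large absolute constant. Then $m$ is large and $p\le m^2\log m$.

\emph{Step 1: the weights must be strong.}
Let $\mathcal I=\{r>0:r\le2\varphi(r)\}$. Since $\varphi$ is nonincreasing, $r\in\mathcal I$ implies $(0,r]\subseteq\mathcal I$. Let the groups of $\beta^*$ be $\lfloor m/2\rfloor$ pairs and at most one singleton. Take $\beta=k\beta^*$ for $k=1,2,\ldots$, with the same noise $z$ for all $k$. If \eqref{eq:recover} holds and $(u,v)$ is one of these pairs, subtracting blocks $u$ and $v$ of \eqref{eq:kkt} gives
\[
r_{uv}\le2\varphi(r_{uv})+\sum_{v'\ne u,v}|\varphi(r_{uv'})-\varphi(r_{vv'})|.
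\]
Here $r_{uv}$ does not depend on $k$. The sum tends to $0$ as $k\to\infty$, because $\varphi$ has a finite limit at infinity. By Fatou's lemma, \eqref{eq:recover} holds for infinitely many $k$ with probability at least $1/2$. On that event, all $\lfloor m/2\rfloor$ independent distances $r_{uv}$ lie in $\mathcal I$. Therefore
\begin{equation}\label{eq:null}
P\{(2\chi_p^2)^{1/2}\notin\mathcal I\}\le\frac{\log2}{\lfloor m/2\rfloor}\le\frac3m .
\end{equation}
The Paley--Zygmund inequality gives $P(2\chi_p^2\ge p)\ge1/12$, so $\sqrt p\in\mathcal I$. By monotonicity for $r\le\sqrt p$, and by the definition of $\mathcal I$ for $r>\sqrt p$,
\begin{equation}\label{eq:strong}
\varphi(r)\ge\sqrt p/2\qquad\text{for all }r\in\mathcal I .
\end{equation}
Now let $\delta^2=\sqrt{p\log m}/3$. The law of $r_e$ depends only on $\rho_e$. By H\"older's inequality, \eqref{eq:null}, and \eqref{eq:LR} with $k=4$, every pair with $\rho_e=\delta$ satisfies
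\begin{equation}\label{eq:link}
P(r_e\notin\mathcal I)\le(3/m)^{3/4}m^{1/8}\le3m^{-5/8}.
\end{equation}

\emph{Step 2: a chain of groups.}
Let
\[
J=\Big\lfloor\frac18\Big(\frac{m\sqrt p}{\delta}\Big)^{1/3}\Big\rfloor,\qquad \ell=J\delta .
\]
Since $m\sqrt p/\delta=\sqrt3\,m(p/\log m)^{1/4}$ and $1\le p\le m^2\log m$, we have $2\le J\le\sqrt m$. Moreover
\[
\ell\ge(m\sqrt p\,\delta^2)^{1/3}/16\ge\sqrt{\Psi p}/24\ge\sqrt p .
\]
Split the categories into $V_1,\ldots,V_J$, each of size at least $m/(2J)$. Fix a unit vector $\omega$, and set $\beta_u=j\delta\omega$ for $u\in V_j$. By \eqref{eq:zero}, $E\pen(\hat\beta)\le m(\ell^2+p)/2\le m\ell^2$.

Draw $U_j$ uniformly from $V_j$, independently of each other and of the data. Let $\mathcal A$ be the event that $r_{U_jU_{j+1}}\in\mathcal I$ for all $j<J$. By \eqref{eq:link}, $P(\mathcal A^c)\le3m^{-1/8}\le1/4$. Each pair appears on the path $U_1,\ldots,U_J$ with probability at most $4J^2/m^2$. Thus \eqref{eq:strong} gives
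\[
E\Big(1_{\mathcal A}\sum_{j<J}\|\hat\beta_{U_j}-\hat\beta_{U_{j+1}}\|\Big)
\le\frac2{\sqrt p}\,\frac{4J^2}{m^2}\,E\pen(\hat\beta)\le\frac{8J^3\delta}{m\sqrt p}\,\ell\le\frac\ell{64}.
\]
By Markov's inequality, with probability at least $1/2$ all $\hat\beta_{U_j}$ lie within $\ell/16$ of $\hat\beta_{U_1}$. The root mean square distance of the $J$ points $j\delta\omega$ from any one point is at least $\delta\sqrt{(J^2-1)/12}\ge\ell/4$. On that event, therefore,
\[
\frac1J\sum_j\|\hat\beta_{U_j}-\beta_{U_j}\|^2\ge(3\ell/16)^2\ge\ell^2/32 .
\]
It follows that
\[
E\|\hat\beta-\beta\|^2\ge\frac m{2J}\,E\sum_j\|\hat\beta_{U_j}-\beta_{U_j}\|^2\ge\frac{m\ell^2}{128}\ge c\,mp\Psi ,
\]
as required. \qed

\subsection{Proofs of the lemmas in Section \ref{sec:price}}

Since $m\ge2$, the hypothesis $p\ge C\log m$ makes both $p$ and $p/t$ larger than any prescribed constant. Likewise, $p\ge C\log^3m$ makes $p/t^3$ larger than any prescribed constant.

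\begin{proof}[Proof of Lemma \ref{lem:event}]
Let $x=3t\le p$. Let $\mathcal E$ be the event that, for all $u$ and $e$,
\begin{gather*}
\big|\|z_u\|^2-\tr H_u^{-1}\big|\le8\sqrt{px},\qquad \big|\|z_e\|^2-\tau_e^2\big|\le8\sqrt{px},\\
|\langle\beta_e,z_e\rangle|\le2\rho_e\sqrt x,\qquad \langle\beta_e,\orc_e-\beta_e\rangle\ge-2\rho_e\sqrt x .
\end{gather*}
The vectors $z_u$, $z_e$ and $\orc_e-\beta_e$ are centered Gaussian, with covariance at most $2I$. By \eqref{eq:LM} and the normal tail bound, $P(\mathcal E^c)\le3m^2\exp(-x)\le1/(mp)$. On $\mathcal E$,
\[
|r_e^2-\bar r_e^2|\le8\sqrt{px}+4\rho_e\sqrt x\le\sqrt{x/p}\,(10p+2\rho_e^2)\le5\kappa\sqrt{x/p}\;\bar r_e^2\le\zeta\bar r_e^2 .
\]
The second and third claims follow from $p/\kappa\le\tr H_u^{-1}\le p$, the smallness of $x/p$, and the identity $2\langle z_u,z_u-z_v\rangle=\|z_u\|^2-\|z_v\|^2+\|z_u-z_v\|^2$. The last claim is trivial if $\rho_e=0$, and otherwise follows by projecting $\orc_e$ on $\beta_e$.
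\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gamma}]
Let $N=\tau_e^2/4\ge p/(2\kappa)$. Let $v_i\le2$ be the eigenvalues of $\Sigma_e$, and let $\delta_i$ be the coordinates of $\beta_e$ in an orthonormal eigenbasis. For $y\ge0$, concavity gives $\log(1+2yv_i)\ge(v_i/2)\log(1+4y)$. Hence
\begin{align*}
E\exp(-yr_e^2)&=\prod_i(1+2yv_i)^{-1/2}\exp\Big(-\frac{y\delta_i^2}{1+2yv_i}\Big)\\
&\le(1+4y)^{-N}\exp\Big(-\frac{y\rho_e^2}{1+4y}\Big)\le\Big(1+\frac{y\bar r_e^2}N\Big)^{-N},
\end{align*}
where the last step uses $\exp(-a)\le(1+a/N)^{-N}$. Markov's inequality with $y\bar r_e^2=N(1/x-1)$ gives the tail bound. For the moments, let $j=\lceil\sqrt p\,\rceil\le N/2$. Integrating the display against $y^{j-1}/(j-1)!$ gives
\[
E(\bar r_e/r_e)^{2j}\le\prod_{i=1}^j\frac N{N-i}\le\exp(2j^2/N)\le\exp(16\kappa).
\]
Lower moments follow from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:recover}]
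Let $B=1/(\kappa m)$. Let $\check\beta$ minimize \eqref{eq:obj} among vectors that are constant on the true groups. Its optimality conditions provide subgradients $q_e$ of $\lambda_e\|\cdot\|$ at $\check\beta_e$, for the pairs joining two groups, such that the vectors
\[
\xi_u=H_u(\tilde\beta_u-\check\beta_u)-\sum_{v\notin V}q_{uv},\qquad u\in V,
\]
sum to zero over each group $V$. By condition 2, $\|\sum_{v\notin V}q_{uv}\|\le B$.

For $u\in V$ we have $\orc_u=H_V^{-1}\sum_{v\in V}H_v\tilde\beta_v$, where $H_V=\sum_{v\in V}H_v\succeq|V|I$. Summing the display over $V$ therefore gives $\|\check\beta_u-\orc_u\|\le B$. On $\mathcal E$, pairs within $V$ have $r_e^2\le3p$, so
\[
\|\tilde\beta_u-\orc_u\|=\Big\|H_V^{-1}\sum_{v\in V}H_v(\tilde\beta_u-\tilde\beta_v)\Big\|\le\kappa\sqrt{3p}.
\]
Thus $\|\xi_u\|\le\kappa(\kappa\sqrt{3p}+B)+B\le4\kappa^2\sqrt p$. For $u,v\in V$ put $q_{uv}=(\xi_u-\xi_v)/|V|$. Then $\sum_{v\in V}q_{uv}=\xi_u$, and $\|q_{uv}\|\le\lambda_{uv}$ by condition 1. So $\check\beta$ satisfies \eqref{eq:kkt} and equals $\hat\beta$. For a pair joining two groups, $\|\hat\beta_e\|\ge2\sqrt t-2B>0$. Finally, $\|\hat\beta-\orc\|_H^2\le\kappa mB^2\le1$.
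\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
Let $\eta=72mh^2/\ell^2$. It suffices to find a nonempty cell of radius at most $\ell$ whose pairs with the rest of $W$ have total weight at most $\eta$ times its size. We then remove that cell and repeat.

Fix $u_0\in W$. For $i\ge0$, let $m_i$ be the number of $u\in W$ with $\lceil\|\beta_u-\beta_{u_0}\|/h\rceil=i$. Put
\[
N_k=\sum_{i\le k}m_i,\qquad A_k=\sum_{i\le k}m_i2^{i-k},\qquad B_k=\sum_{i>k}m_i2^{k-i},\qquad a_k=A_k+B_k .
\]
Points in layers $i<j$ are at distance at least $(j-1-i)h$. The pairs leaving the ball of radius $kh$ about $\beta_{u_0}$ therefore have total weight at most $2A_kB_k$. Let $K$ be the first $k\ge0$ with $2A_kB_k\le\eta N_k$, which exists because $B_k$ is eventually zero. We must show that $Kh\le\ell$.

For $k<K$ we have $a_k^2\ge4A_kB_k\ge2\eta N_k$. Since $A_k\le N_k$, we also have $a_k\ge B_k\ge\eta/2$. Let $S_k=a_0+\cdots+a_k$ and $S_{-1}=0$. Summing geometric series gives $S_k\le3m$ and, for $k<K$,
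\[
S_k\le3N_k+2B_k\le6a_k^2/\eta .
\]
Hence $\sqrt{S_k}-\sqrt{S_{k-1}}\ge a_k/(2\sqrt{S_k})\ge\sqrt{\eta/24}$ for $0\le k<K$. Adding these inequalities gives $K\le\sqrt{72m/\eta}=\ell/h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

The hypothesis makes $\gamma/t=\sqrt{p/t^3}$ as large as we need, and $\gamma\le\sqrt p$. Let $f_e=(\tau_e/\bar r_e)^\gamma$, so that $\lambda_e=A\sqrt p\,f_e(\bar r_e/r_e)^\gamma$. Since $\gamma\zeta=9\kappa$, Lemmas \ref{lem:event} and \ref{lem:gamma} give
\begin{equation}\label{eq:weights}
8\kappa^2\sqrt p\,f_e\le\lambda_e\le C\sqrt p\,f_e\ \text{ on }\mathcal E,\qquad
E\lambda_e\le C\sqrt p\,f_e,\qquad E\lambda_e^2\le Cpf_e^2 .
\end{equation}
From $\tau_e^2\le2p$ and $\log(1+x)\ge\min(1,x)/2$ we obtain
\begin{equation}\label{eq:decay}
f_e\le\exp\big[-\min\{\gamma/4,\ \gamma\rho_e^2/(8p)\}\big].
\end{equation}

\emph{Part 1.} Within a group, $f_e=1$. Between groups, $\gamma\rho_e^2/p\ge Ct$, so \eqref{eq:weights} and \eqref{eq:decay} give $\lambda_e\le1/(\kappa m^2)$ on $\mathcal E$. Lemma \ref{lem:recover} applies.

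\emph{Parts 2 and 3.} Fix any $\beta$. Let $\varepsilon\le1/(6\kappa)$ be a positive constant, to be chosen in Step 5. The constants $C,c$ in Steps 1--4 do not depend on $\varepsilon$, and the constants in the hypotheses are chosen last. Call $e$ \emph{near} if $\rho_e\le\varepsilon\sqrt p$, and \emph{far} otherwise. Define the nonrandom quantities
\[
d_u=\sum_{v:\,(u,v)\ \near}f_{uv},\qquad M=\sum_u\min(1,d_u),\qquad W=\{u:d_u>1\},\qquad \theta=(m/\gamma)^{1/3}.
\]
Then $|W|\le M\le m$.

\emph{Step 1: the choice of $\beta'$ and $q$.}
Apply Lemma \ref{lem:partition} to $W$ with $h=\sqrt{p/\gamma}$ and $\ell=\theta\sqrt p$, so that $mh^2/\ell^2=\theta$. Let $\beta'_u$ be the center of the cell of $u$ if $u\in W$, and let $\beta_u'=\beta_u$ otherwise. For far pairs let $q_e=\lambda_e\tilde\beta_e/r_e$. For near pairs let
\[
q_{uv}=1_{\mathcal E}\,(a_{uv}z_u-a_{vu}z_v),\qquad a_{uv}=\frac{af_{uv}}{\max(1,d_u)},\qquad a=\frac1{48\kappa},
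\]
and set $a_{uv}=0$ for all other $u,v$. On $\mathcal E$, near pairs have $\|q_e\|\le2a\sqrt{2p}\,f_e\le\lambda_e$, so $q$ is feasible. Write $q=q^{\near}+q^{\far}$, and split the square in Lemma \ref{lem:loss} into three terms. By \eqref{eq:div} and $I\preceq H\preceq\kappa I$, we get $mp\{R(\beta)-1\}\le T_1+T_2+T_3$, where
\begin{align*}
T_1&=\sum_{\far}\big[2E\{\lambda_e(\rho_e-r_e)\}+3mE\lambda_e^2\big],\\
T_2&=-2E\sum_{\near}\langle q_e,\tilde\beta_e\rangle+3E\|\dv q^{\near}\|^2,\\
T_3&=2\sum_{\near}\|\beta_e'\|E\lambda_e+2\sum_{\far}(\|\beta_e'\|-\rho_e)E\lambda_e+3\kappa\|\beta-\beta'\|^2 .
\end{align*}

\emph{Step 2: far pairs.}
We have $\tau_e^2-2c_*\gamma\ge p/\kappa$, and $Er_e^{-\gamma-1}\ge\bar r_e^{-\gamma-1}$ by Jensen's inequality. By Lemma \ref{lem:stein} and \eqref{eq:weights}, a summand of $T_1$ is at most
\[
-\frac{Ap^{3/2}f_e}{\kappa\bar r_e}+Cmpf_e^2
\le-\frac{Ap^{3/2}f_e}{\kappa\bar r_e}\big\{1-Cm(\tau_e/\bar r_e)^{\gamma-1}\big\}.
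\]
For a far pair, $(\tau_e/\bar r_e)^2\le(1+\varepsilon^2/2)^{-1}$. Once $\gamma/\log m$ is large enough in terms of $\varepsilon$, every summand of $T_1$ is therefore strictly negative, and every far pair has $mf_e\le1$.

\emph{Step 3: the gain from near pairs.}
On $\mathcal E$, a near pair satisfies
\[
\langle z_u,\tilde\beta_u-\tilde\beta_v\rangle\ge p/(2\kappa)-\sqrt2\,\varepsilon p\ge p/(4\kappa).
\]
Since $\sum_va_{uv}=a\min(1,d_u)$, it follows that on $\mathcal E$,
\[
\sum_{\near}\langle q_e,\tilde\beta_e\rangle=\sum_{u,v}a_{uv}\langle z_u,\tilde\beta_u-\tilde\beta_v\rangle\ge\frac{apM}{4\kappa}.
\]
The $z_u$ are independent and centered, with $E\|z_u\|^2\le p$. Dropping the indicator of $\mathcal E$ gives
\[
E\|\dv q^{\near}\|^2\le p\sum_u\Big\{\Big(\sum_va_{uv}\Big)^2+\sum_va_{vu}^2\Big\}\le2a^2pM .
\]
As $P(\mathcal E)\ge1/2$, we conclude that $T_2\le\{6a^2-a/(4\kappa)\}pM=-apM/(8\kappa)$.

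\emph{Step 4: the bias.}
For near pairs, \eqref{eq:decay} gives $f_e\le\exp\{-\rho_e^2/(8h^2)\}\le3\cdot2^{-\rho_e/h}$. A near pair with $\beta_e'\ne0$ either has an endpoint outside $W$ or joins two cells. The sum of $f_e$ over pairs of the first kind is at most $\sum_{u\notin W}d_u\le M$. Over pairs of the second kind it is at most $216\,\theta M$, by Lemma \ref{lem:partition}. Every near pair has $\|\beta'_e\|\le(\varepsilon+2\theta)\sqrt p$. Hence the first term of $T_3$ is at most $C(\varepsilon+\theta)(1+\theta)pM$.

Only pairs that meet $W$ contribute to the second term. There are at most $mM$ of them, and each contributes at most $C\ell\sqrt p/m$ by Step 2. The third term is at most $3\kappa\ell^2M$. Altogether,
\[
T_3\le C(\varepsilon+\theta+\theta^2)\,pM .
\]

\emph{Step 5: conclusion.}
Choose $\varepsilon$ so that $C\varepsilon\le a/(32\kappa)$ in the last display, and use $C\theta\le a/(32\kappa)+C'\theta^2$. Then
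\begin{equation}\label{eq:final}
mp\{R(\beta)-1\}\le T_1+(C\theta^2-c)\,pM .
\end{equation}
Put $x=\Psi^{-3}$, so that $p=xm^2\log m$. Then
\[
\theta^6=\frac{m^2t}p\le\frac{4+2\max(\log x,0)}x .
\]
Thus $\theta^2\le C\max(1,\Psi)$. Part 2 follows from \eqref{eq:final}, because $T_1\le0$ and $M\le m$. If $x$ is large enough, then $C\theta^2<c$. Now either there is a far pair and $T_1<0$, or there is a near pair and $M>0$. In both cases the right side of \eqref{eq:final} is negative, which proves part 3. \qed

\subsection{Proofs for Section \ref{sec:norm}}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
\emph{Part 1.} Let $a=1/(4\sqrt{2\kappa})$ and $\varepsilon=a^2/(4\kappa^2)$. Again call $e$ near if $\rho_e\le\varepsilon\sqrt p$, and far otherwise. Apply Lemma \ref{lem:loss} with $\beta'=\beta$ and
\[
q_e=\Big\{\frac1{m^2r_e}+a\sqrt p\,w_e1(e\ \near)\Big\}\frac{\tilde\beta_e}{r_e}.
\]
By \eqref{eq:div} and $\sum_vw_{uv}\le1$,
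\[
\|\dv q\|^2\le\frac2{m^3}\sum_er_e^{-2}+2a^2p\sum_u\Big(\sum_{v:\,(u,v)\ \near}w_{uv}\Big)^2
\le\frac2{m^3}\sum_er_e^{-2}+4a^2p\sum_{\near}w_e .
\]
Lemma \ref{lem:stein} with $\gamma=1$, followed by Jensen's inequality, gives
\begin{equation}\label{eq:normrisk}
mp\{R(\beta)-1\}\le\sum_e\Big(-\frac{\tau_e^2-9}{m^2}Er_e^{-2}+EZ_e\Big)
\le\sum_e\Big(-\frac p{\kappa m^2\bar r_e^2}+EZ_e\Big),
\end{equation}
where
\[
Z_e=w_e\big\{16\kappa^2\sqrt p\,\rho_e-1(e\ \near)(2a\sqrt p\,r_e-4a^2p)\big\}.
\]
We always have $Z_e\le C\bar r_e^2$. If $e$ is near and $r_e\ge\bar r_e/2$, then $r_e\ge4a\sqrt p$, so $Z_e\le w_ep(16\kappa^2\varepsilon-4a^2)=0$. If $e$ is far, then $Z_e=0$ unless $e\in\mathcal G$. Therefore
\[
Z_e\le C\bar r_e^2\,1(r_e^2\le x_e\bar r_e^2),\qquad
x_e=\begin{cases}1/4,&e\text{ near},\\ (1+\zeta)\tau_e^2/\bar r_e^2,&e\text{ far}.\end{cases}
\]
The hypothesis on $p$ ensures $\zeta\le\varepsilon^2/4$. In both cases,
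\[
x_e\le\frac{3p}{\bar r_e^2},\qquad x_e\le x_0:=\frac{1+\varepsilon^2/4}{1+\varepsilon^2/2}<1 .
\]
The function $x\exp(1-x)$ increases to $1$ on $[0,1]$ and is at most $3x$ there. By Lemma \ref{lem:gamma},
\[
EZ_e\le C\bar r_e^2\,(3x_e)^2\{x_0\exp(1-x_0)\}^{\tau_e^2/4-2}\le\frac{Cp^2\exp(-cp)}{\bar r_e^2}.
\]
When $p\ge C\log m$, every summand on the right of \eqref{eq:normrisk} is therefore negative.

\emph{Part 2.} Work on $\mathcal E$. Every pair within a true group belongs to $\mathcal G$. A pair joining two groups has $\rho_e^2>8\zeta p\ge4\zeta\tau_e^2$, so
\[
r_e^2\ge(1-\zeta)\tau_e^2+\rho_e^2/2>(1+\zeta)\tau_e^2 .
\]
Thus $\mathcal G$ is the union of the complete graphs on the true groups. Within a group $V$ we have $w_e=1/(|V|-1)$. Between groups, $\lambda_e=1/(m^2r_e)\le1/(\kappa m^2)$, since $r_e^2\ge2p/\kappa\ge\kappa^2$. Finally $\Delta^2\ge36t$, so Lemma \ref{lem:recover} applies.
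\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
Write $\beta_1=\mu+\xi/2$ and $\beta_2=\mu-\xi/2$. Let $\phi=(\sqrt2\mu,\beta_3,\ldots,\beta_m)\in\real^{(m-1)p}$. For fixed $\phi$, the likelihood ratio of the data under $\xi$ against $\xi=0$ is that of $N(\xi,2I)$ against $N(0,2I)$, evaluated at $\tilde\beta_1-\tilde\beta_2$.

For the first bound, place $\mu,\beta_3,\ldots,\beta_m$ at mutual distances at least $2\Delta$, and let $\xi$ be uniform on the sphere of radius $\Delta$. The event $\hat\beta_1\ne\hat\beta_2$ has probability at least $1-\alpha$ under this mixture, and at most $\alpha$ under $\xi=0$. By the Cauchy--Schwarz inequality and \eqref{eq:LR} with $k=2$,
\[
1/4\le(1-\alpha)^2\le\alpha\exp\{\Delta^4/(8p)\}.
\]

For the second bound, fix $\xi$ with $\|\xi\|^2=2\log\{1/(4\alpha)\}$. The likelihood ratio then has second moment $\exp(\|\xi\|^2/2)=1/(4\alpha)$. Whenever $\mu,\beta_3,\ldots,\beta_m$ are at mutual distances at least $\Delta$, the Cauchy--Schwarz inequality gives $P_\xi(\hat\beta_1\ne\hat\beta_2)\le1/2$. Define $\hat\phi$ from $\hat\beta$ as $\phi$ is defined from $\beta$. Then
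\[
\|\hat\beta-\beta\|^2=\|\hat\phi-\phi\|^2+\tfrac12\|\hat\beta_1-\hat\beta_2-\xi\|^2 .
\]
Give $\phi$ the prior $N(0,kI)$. The first term has Bayes risk at least $(m-1)pk/(k+1)$. As $k\to\infty$, the prior probability of the distance condition tends to one, so the mean of the second term has lower limit at least $\|\xi\|^2/4$. Hence $mp\sup_\beta R(\beta)\ge(m-1)p+\|\xi\|^2/4$, which is the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem[arXiv:2612.49268(2026)]{grouped}
\emph{An adaptive grouped-heterogeneity estimator for cross-sectional data} (2026). Preprint, arXiv:2612.49268.

\bibitem[Baraud(2002)]{baraud}
Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8:577--606.

\bibitem[Blanchard et~al.(2024)]{blanchard}
Blanchard, G., Fermanian, J.-B., and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

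\bibitem[Bock(1975)]{bock}
Bock, M.~E. (1975). Minimax estimators of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 3:209--218.

\bibitem[Davis and Hector(2026)]{davis}
Davis, E.~M. and Hector, E.~C. (2026). Heterogeneity-adaptive shrinkage estimation and inference for linear panel models. arXiv:2603.10918.

\bibitem[Duan and Wang(2023)]{duan}
Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. \emph{Annals of Statistics}, 51:2015--2039.

\bibitem[Dunlap and Mourrat(2021)]{dunlap}
Dunlap, A. and Mourrat, J.-C. (2021). Local versions of sum-of-norms clustering. arXiv:2109.09589.

\bibitem[Feldman et~al.(2014)]{feldman}
Feldman, S., Gupta, M.~R., and Frigyik, B.~A. (2014). Revisiting Stein's paradox: multi-task averaging. \emph{Journal of Machine Learning Research}, 15.

\bibitem[George(1986)]{george}
George, E.~I. (1986). Minimax multiple shrinkage estimation. \emph{Annals of Statistics}, 14:188--205.

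\bibitem[Hocking et~al.(2011)]{hocking}
Hocking, T.~D., Joulin, A., Bach, F., and Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. In \emph{Proceedings of the 28th International Conference on Machine Learning}.

\bibitem[James and Stein(1961)]{james}
James, W. and Stein, C. (1961). Estimation with quadratic loss. In \emph{Proceedings of the Fourth Berkeley Symposium}, volume~1, pages 361--379.

\bibitem[Laurent and Massart(2000)]{laurent}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28:1302--1338.

\bibitem[Leeb and P\"otscher(2008)]{leeb}
Leeb, H. and P\"otscher, B.~M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{Journal of Econometrics}, 142:201--211.

\bibitem[Leighton and Rao(1999)]{leighton}
Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46:787--832.

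\bibitem[Li and Li(2026)]{lili}
Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

\bibitem[Maruyama(2014)]{maruyama}
Maruyama, Y. (2014). $\ell_p$-norm based James--Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

\bibitem[Song et~al.(2025)]{song}
Song, C., Zheng, Z., Li, B., and Xue, L. (2025). Collapsing categories for regression with mixed predictors. arXiv:2511.06542.

\bibitem[Stein(1981)]{stein}
Stein, C.~M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9:1135--1151.

\bibitem[Sun et~al.(2021)]{sun}
Sun, D., Toh, K.-C., and Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. \emph{Journal of Machine Learning Research}, 22.

\bibitem[Tan and Witten(2015)]{tan}
Tan, K.~M. and Witten, D. (2015). Statistical properties of convex clustering. \emph{Electronic Journal of Statistics}, 9:2324--2347.

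\bibitem[Xiao and Boyd(2004)]{xiao}
Xiao, L. and Boyd, S. (2004). Fast linear iterations for distributed averaging. \emph{Systems \& Control Letters}, 53:65--78.

\bibitem[Yang(2005)]{yang}
Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. \emph{Biometrika}, 92:937--950.

\bibitem[Zhou and Hwang(2005)]{zhou}
Zhou, H.~H. and Hwang, J. T.~G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. \emph{Annals of Statistics}, 33:101--125.

\bibitem[Zou(2006)]{zou}
Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association}, 101:1418--1429.

\end{thebibliography}

\end{document}
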